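# A Short Convergence Proof for Asynchronous Proximal Decomposition in the Demand-Side of the Smart Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—Users who own generators or storage devices can plan their operation through a game in which the energy price depends on the aggregate load. A theorem of Atzeni, Ordóñez, Scutari, Palomar, and Fonollosa states that a totally asynchronous proximal decomposition algorithm converges to a Nash equilibrium of this game. It assumes compact convex strategy sets, convex production costs, increasing convex prices whose curvature is small relative to their slope, a large enough regularization parameter, and relaxation parameters in a compact subinterval of (0, 2). In this paper, we give a short, self-contained proof. One inequality comparing two best responses controls both loops of the algorithm. No Jacobian matrix, eigenvalue bound, P-matrix criterion, or existence theorem for variational inequalities is needed. The proof also removes the curvature term from the bound on the regularization parameter.**

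***Index Terms*—Asynchronous algorithm, demand-side management, game theory, proximal decomposition algorithm, smart grid.**

## I. Introduction

DEMAND-SIDE management (DSM) uses prices to shape the load that end users place on the grid. When these prices depend on the aggregate load, each user's decisions affect the bills of all the others, which leads naturally to a game [2]. Atzeni *et al.* studied such a game for users who generate and store energy, first with linear prices [3] and then with general ones [1]. The main convergence result of [1], Theorem 2 there, concerns a proximal decomposition algorithm (PDA). Its inner loop solves a regularized game by asynchronous best responses, and its outer loop moves the center of the regularization.

The proof in [1] recasts the game as a variational inequality (VI). It establishes monotonicity by splitting the users according to signs in a Jacobian quadratic form [1, (52)–(73)]. It then verifies a P-matrix condition through separate spectral estimates [1, (74)–(86)]. Existence and convergence are imported from the theory of monotone games [4], [5], which rests on VI existence theory, the asynchronous convergence theorem [6], and the proximal point method [7], [8].

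Monotonicity of related games was later studied in [9]–[11]. The closest result is that of Jacquot *et al.* [11, Prop. 1], whose criterion involves the Euclidean norm of the loads. To our knowledge, the shortest route available so far is to use that criterion for the monotonicity step and to keep the rest of [1]. Other analyses of proximal best responses assume the contraction property needed for asynchronous updates [12], or change the algorithm by adding a correction step [13].

In this paper, we prove the whole theorem from one observation. Between two feasible strategy profiles, the marginal price of user $n$ in a given time-slot changes by exactly

$$a\big(d_n+(1+\theta_n)D\big),\qquad |\theta_n|\le 1/N .$$

Here $N$ is the number of active users, $d_n$ and $D$ are the changes in the individual and aggregate loads, and $a\ge0$ is common to all users. Applied to one user, this formula shows that the inner loop is a contraction. Summed over the users, it gives a sum of squares that controls the outer loop. Beyond calculus, compactness, and elementary convexity, we invoke only Banach's contraction principle.

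Our contribution is this common derivation and the improved contraction estimate that it yields. The sum of squares is an integrated form of the criterion in [11], and we do not claim that criterion as new. Adding two optimality conditions is a standard device (see, e.g., [5]). The limit arguments are also classical [6]–[8], [14], [15], and we prove them in full in the form needed here.

Section II recalls the model. Section III states the algorithm and the theorem, and Section IV concludes. The Appendix contains the complete proof.

## II. Smart Grid Model

We use the model of [1]. The norm $\|\cdot\|$ is Euclidean, and $\|\mathbf x\|_\infty\triangleq\max_n\|\mathbf x_n\|$ for a profile $\mathbf x=(\mathbf x_n)_{n=1}^N$.

### A. Demand-Side Model

There are $N$ active users and $H$ time-slots. User $n$ chooses a strategy $\mathbf x_n$ in a nonempty compact convex set $\Omega_n$, and we write $\Omega\triangleq\prod_n\Omega_n$. A strategy is a production schedule, a storage schedule, or a pair of both. The individual and aggregate loads are the vectors in $\mathbb R^H$ given by

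$$\mathbf l_n\triangleq\mathbf e_n+\boldsymbol\Delta_n\mathbf x_n,\qquad \mathbf L\triangleq\mathbf L^{(\mathcal P)}+\sum_{n=1}^N\mathbf l_n ,$$

where the consumption $\mathbf e_n$ and the load $\mathbf L^{(\mathcal P)}$ of the passive users are fixed. For the three types of strategy, $\boldsymbol\Delta_n$ is $-\mathbf I_H$, $\mathbf I_H$, and $(-\mathbf I_H\ \ \mathbf I_H)$, respectively. In each case,

$$\|\boldsymbol\Delta_n\mathbf u\|^2\le2\|\mathbf u\|^2 .\tag{1}$$

As in [1, (2), (7)], the loads of every $\mathbf x\in\Omega$ satisfy

$$-\zeta^{(\min)}\le l_n(h)\le\zeta^{(\max)},\qquad L(h)\in\mathcal I\triangleq[L^{(\min)},L^{(\max)}],$$

where $\zeta^{(\min)},\zeta^{(\max)}\ge0$ and $L^{(\min)}>0$.

### B. Energy Cost and Pricing Model

The price per unit of energy in time-slot $h$ is $C_h(L(h))$, where $C_h$ is twice continuously differentiable on $\mathcal I$. The relaxation step of the algorithm may produce points outside $\Omega$. So that the next update is defined, we let $C_h$ be continued beyond $\mathcal I$ in any continuous way.

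The expense of user $n$ is

$$f_n(\mathbf x_n,\mathbf x_{-n})\triangleq\sum_{h=1}^H l_n(h)\,C_h\big(L(h)\big)+w_n(\mathbf x_n),\tag{2}$$

where $\mathbf x_{-n}$ collects the strategies of the other users and the production cost $w_n$ is continuous on $\Omega_n$. In [1], $w_n(\mathbf x_n)=\sum_hW_n(g_n(h))$, with $g_n(h)$ the energy produced in time-slot $h$.

## III. Noncooperative DSM Approach

### A. Game Theoretical Formulation

In the game $\mathcal G$, each user $n$ minimizes $f_n(\cdot,\mathbf x_{-n})$ over $\Omega_n$. A Nash equilibrium (NE) is a profile at which all users do so simultaneously. Given $\tau>0$ and a *centroid* $\mathbf z$, which need not be feasible, the regularized game $\mathcal G_{\mathbf z}$ assigns to user $n$ the problem

$$\min_{\mathbf u\in\Omega_n}\ f_n(\mathbf u,\mathbf x_{-n})+\frac\tau2\|\mathbf u-\mathbf z_n\|^2 .\tag{3}$$

### B. Proximal Decomposition Algorithm

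User $n$ updates at the iterations in a set $\mathcal T_n$. At iteration $i$, the users see the loads of the possibly outdated profile $\tilde{\mathbf x}^{(i)}\triangleq(\mathbf x_m^{(t_m(i))})_{m=1}^N$. The schedule is totally asynchronous, meaning that, for all $m$ and $n$:

- (A1) $0\le t_m(i)\le i$;
- (A2) $t_m(i)\to\infty$ as $i\to\infty$ in $\mathcal T_n$, so that old information is eventually discarded;
- (A3) $\mathcal T_n$ contains arbitrarily late iterations.

We state the algorithm of [1] without its stopping rule, and with tolerances $\varepsilon_k\ge0$ for the inner loop.

---

**Algorithm 1** Asynchronous PDA [1]

`Data`: $\tau>0$, $\{\rho_k\}$, $\{\varepsilon_k\}$, $\mathbf x^{(0)}\in\Omega$, and any centroid $\mathbf z^0$. Set $i=k=0$.

`(S.1)`: Each user $n$ with $i\in\mathcal T_n$ takes as $\mathbf x_n^{(i+1)}$ a solution of (3) with $\mathbf z=\mathbf z^k$ and $\mathbf x_{-n}=\tilde{\mathbf x}_{-n}^{(i)}$. The other users keep their strategies.

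`(S.2)`: If $\mathbf x^{(i+1)}$ is within distance $\varepsilon_k$ of the NE of $\mathcal G_{\mathbf z^k}$, set

$$\mathbf z^{k+1}=(1-\rho_k)\mathbf z^k+\rho_k\mathbf x^{(i+1)},\qquad\mathbf x^{(i+1)}\leftarrow\mathbf z^{k+1},\qquad k\leftarrow k+1 .$$

`(S.3)`: Set $i\leftarrow i+1$ and return to `(S.1)`.

---

The iterations that use $\mathbf z^k$ form *round* $k$. The algorithm in [1] has $\mathbf z^0=\mathbf 0$ and $\varepsilon_k=0$. An exact inner equilibrium is generally reached only in the limit. Following the double-loop description in [1, Remark 2.1], we therefore allow a round to be infinite, in which case (S.2) is applied to its limit. Iterations are then ordered first by round and next by position in the round. Conditions (A1)–(A3) apply along the whole run and within each infinite round.

*Theorem 1:* In the model of Section II, let $\kappa\triangleq\max_hC_h'(L^{(\max)})$ and assume that:

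(a) Each $w_n$ is convex, and each $C_h$ is nondecreasing and convex on $\mathcal I$, with

$$C_h'(s)\ge N\big(\zeta^{(\min)}+\zeta^{(\max)}\big)C_h''(s),\qquad\forall s\in\mathcal I;\tag{4}$$

(b) $\tau>2(N-1)\kappa$;

(c) $0<R_m\le\rho_k\le R_M<2$ for all $k$, and $\sum_k\varepsilon_k<\infty$.

Then every regularized game has a unique NE. Under any schedule satisfying (A1)–(A3), an infinite round converges to the NE of its regularized game, so every round with $\varepsilon_k>0$ is finite. Moreover, the whole sequence $\{\mathbf x^{(i)}\}$ converges to a NE of $\mathcal G$.

*Proof:* See the Appendix.

*Remark 1.1 (on the relation to [1, Th. 2]):* The hypotheses of [1, Th. 2] include (a), (c) with $\varepsilon_k=0$, and

$$\tau>2(N-1)\kappa+2L^{(\max)}\max_h\max_{s\in\mathcal I}C_h''(s).$$

The last term is nonnegative, so Theorem 1 contains that result in full. Summable tolerances are the usual extension [7], [8]. Footnote 7 of [1] also mentions tolerances that merely tend to zero. That case is not part of [1, Th. 2], and we make no claim about it.

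*Remark 1.2 (on Theorem 1(b)):* In [1, (81)], the curvature of a user's own objective is bounded below by zero. We retain that curvature, measured in terms of the load, and it absorbs the contribution of $C_h''$. This also avoids the step from (83) to (84) in [1], which bounds $N-1$ times an individual link capacity by $L^{(\max)}$. That bound is not among the stated hypotheses.

## IV. Conclusions

Under the convexity, curvature, and parameter conditions of [1, Th. 2], the convergence of the asynchronous PDA follows from a single comparison of two best responses. This comparison replaces both the Jacobian analysis and the P-matrix analysis, and the existence of an equilibrium follows without a topological fixed-point theorem. It also shows that, under (4), the regularization parameter can be chosen from the number of active users and the largest price slope alone.

## Appendix: Convergence of the PDA

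Conditions (a)–(c) are assumed throughout.

### A. Comparison of Two Best Responses

By (a), at every profile in $\Omega$,

$$0\le C_h'(L(h))\le\kappa,\qquad |l_n(h)|\,C_h''(L(h))\le\frac1N\,C_h'(L(h)).\tag{5}$$

The derivative of the $h$th summand of (2) with respect to $l_n(h)$ is the marginal price

$$[\mathbf p_n(\mathbf x)]_h\triangleq C_h(L(h))+l_n(h)\,C_h'(L(h)).$$

The second derivative is $2C_h'+l_n(h)C_h''$, which is nonnegative by (5). Hence, for $\mathbf x\in\Omega$, the function $f_n(\cdot,\mathbf x_{-n})$ is convex on $\Omega_n$, and (3) has a unique solution $\mathbf B_n(\mathbf z,\mathbf x)$. This solution does not depend on $\mathbf x_n$. By the first-order optimality condition, $\mathbf x_n=\mathbf B_n(\mathbf z,\mathbf x)$ if and only if

$$(\mathbf x_n-\mathbf u)^{\mathrm T}\big(\boldsymbol\Delta_n^{\mathrm T}\mathbf p_n(\mathbf x)+\tau(\mathbf x_n-\mathbf z_n)\big)\le w_n(\mathbf u)-w_n(\mathbf x_n),\quad\forall\mathbf u\in\Omega_n.\tag{6}$$

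*Lemma 1:* Let $\mathbf x,\mathbf y\in\Omega$, $\mathbf d_m\triangleq\boldsymbol\Delta_m(\mathbf x_m-\mathbf y_m)$, and $\mathbf D\triangleq\sum_m\mathbf d_m$. There are numbers $a(h)\in[0,\kappa]$ and $\theta_m(h)\in[-1/N,1/N]$, depending only on $\mathbf x$ and $\mathbf y$, with the following property. Whenever $\mathbf x_n=\mathbf B_n(\mathbf z,\mathbf x)$ and $\mathbf y_n=\mathbf B_n(\mathbf z',\mathbf y)$,

$$\tau\|\mathbf x_n-\mathbf y_n\|^2+\sum_{h=1}^Ha(h)Q_n(h)\le\tau(\mathbf x_n-\mathbf y_n)^{\mathrm T}(\mathbf z_n-\mathbf z_n'),\tag{7}$$

where, in each time-slot, $Q_n\triangleq d_n\big(d_n+(1+\theta_n)D\big)$.

*Proof:* Fix a time-slot and omit $h$. Let $l_n^t$ and $L^t$ be the loads at $\mathbf y+t(\mathbf x-\mathbf y)\in\Omega$. By (5), we can write

$$\int_0^1C'(L^t)\,dt=a,\qquad\int_0^1l_n^t\,C''(L^t)\,dt=a\theta_n ,$$

with $0\le a\le\kappa$ and $|\theta_n|\le1/N$ (take $\theta_n=0$ if $a=0$). Integrating the derivative of $C(L^t)+l_n^tC'(L^t)$ gives

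$$p_n(\mathbf x)-p_n(\mathbf y)=a\big(d_n+(1+\theta_n)D\big).$$

Now add (6) for $(\mathbf z,\mathbf x)$ with $\mathbf u=\mathbf y_n$ to (6) for $(\mathbf z',\mathbf y)$ with $\mathbf u=\mathbf x_n$. The production costs cancel, and the price terms add up to $\mathbf d_n^{\mathrm T}(\mathbf p_n(\mathbf x)-\mathbf p_n(\mathbf y))=\sum_ha(h)Q_n(h)$. This is (7). $\square$

### B. Nash Equilibria Analysis

*Lemma 2:* Let $\mathbf B\triangleq(\mathbf B_n)_{n=1}^N$.

(i) There is $q<1$ such that, for all $\mathbf z$ and all $\mathbf x,\mathbf y\in\Omega$,

$$\|\mathbf B(\mathbf z,\mathbf x)-\mathbf B(\mathbf z,\mathbf y)\|_\infty\le q\|\mathbf x-\mathbf y\|_\infty.\tag{8}$$

Consequently, $\mathcal G_{\mathbf z}$ has a unique NE, denoted by $\mathbf S(\mathbf z)$.

(ii) For all $\mathbf z$ and $\mathbf z'$,

$$\|\mathbf S(\mathbf z)-\mathbf S(\mathbf z')\|^2\le\big(\mathbf S(\mathbf z)-\mathbf S(\mathbf z')\big)^{\mathrm T}(\mathbf z-\mathbf z').\tag{9}$$

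(iii) The map $\mathbf S$ has a fixed point, and each of its fixed points is a NE of $\mathcal G$.

*Proof:* (i) If $N=1$, take $q=0$. Otherwise, fix $n$ and put $\mu\triangleq\max_{m\ne n}\|\mathbf x_m-\mathbf y_m\|$. Replace $\mathbf x_n$ and $\mathbf y_n$ by $\mathbf B_n(\mathbf z,\mathbf x)$ and $\mathbf B_n(\mathbf z,\mathbf y)$, which changes neither these responses nor $\mu$.

Let $\mathbf r$ be the average of the vectors $\mathbf d_m$ with $m\ne n$. Then $\mathbf D=\mathbf d_n+(N-1)\mathbf r$, and $\|\mathbf r\|^2\le2\mu^2$ by (1). Since $2+\theta_n\ge1$ and $0\le(1+\theta_n)(N-1)\le N$, in each time-slot we have

$$-Q_n\le N|d_nr|-d_n^2\le\tfrac12\big((N-2)d_n^2+Nr^2\big).$$

The last expression is nonnegative. Thus (7) with $\mathbf z'=\mathbf z$, together with $0\le a(h)\le\kappa$ and (1), yields

$$\tau\|\mathbf x_n-\mathbf y_n\|^2\le(N-2)\kappa\|\mathbf x_n-\mathbf y_n\|^2+N\kappa\mu^2 .$$

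This proves (8) with $q^2=N\kappa/\big(\tau-(N-2)\kappa\big)$, and $q<1$ by (b). The equilibria of $\mathcal G_{\mathbf z}$ are the fixed points of $\mathbf B(\mathbf z,\cdot)$ in $\Omega$. There is exactly one by Banach's principle, which states that a contraction of a nonempty complete metric space has a unique fixed point.

(ii) Take $\mathbf x=\mathbf S(\mathbf z)$ and $\mathbf y=\mathbf S(\mathbf z')$, so that (7) holds for every $n$. Summing over $n$ gives (9), because $\sum_nd_n=D$ and $\sum_n\theta_n^2\le1$ imply

$$\sum_nQ_n=\sum_n\Big(d_n+\frac{\theta_nD}2\Big)^2+\Big(1-\frac14\sum_n\theta_n^2\Big)D^2\ge0 .$$

(iii) By (9), $\mathbf S$ is 1-Lipschitz. We use the classical approximation by contractions (cf. [15]). For $0<\lambda<1$, the contraction $\lambda\mathbf S$ has a fixed point $\mathbf z_\lambda$. Since $\mathbf S$ takes values in the bounded set $\Omega$, these points are bounded, and $\mathbf z_\lambda-\mathbf S(\mathbf z_\lambda)=(\lambda-1)\mathbf S(\mathbf z_\lambda)\to\mathbf 0$ as $\lambda\to1$. Any cluster point as $\lambda\to1$ is therefore fixed by $\mathbf S$.

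Finally, if $\mathbf x=\mathbf S(\mathbf x)$, then (6) holds for every $n$ with $\mathbf z=\mathbf x$. The term in $\tau$ vanishes, leaving the optimality condition of user $n$ in $\mathcal G$. $\square$

### C. Asynchronous Updates

The next lemma adapts the usual maximum-norm argument [6], [14] to a moving centroid.

*Lemma 3:* Consider either an infinite round with centroid $\mathbf z$, or a whole run whose centroids converge to a point $\mathbf z=\mathbf S(\mathbf z)$. Along these iterations, $\mathbf x^{(i)}\to\mathbf S(\mathbf z)$.

*Proof:* By (A3), the iteration at which the current value of $\mathbf x_n^{(i)}$ was written tends to infinity with $i$. Values written by (S.1) are feasible. Late values written by (S.2) occur only in the second case, where they tend to $\mathbf S_n(\mathbf z)\in\Omega_n$. Hence each sequence $\{\mathbf x_n^{(i)}\}$ is bounded and has all its cluster points in $\Omega_n$.

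Let $\delta\triangleq\limsup_i\|\mathbf x^{(i)}-\mathbf S(\mathbf z)\|_\infty$. Choose a user $n$ and a cluster point $\mathbf u$ of $\{\mathbf x_n^{(i)}\}$ with $\|\mathbf u-\mathbf S_n(\mathbf z)\|=\delta$. If $\delta>0$, then $\mathbf u$ is a limit of values written by (S.1) at iterations $i_j\to\infty$. Pass to a subsequence along which $\tilde{\mathbf x}^{(i_j)}$ converges, say to $\mathbf v$. By (A2), $\mathbf v\in\Omega$ and $\|\mathbf v-\mathbf S(\mathbf z)\|_\infty\le\delta$.

The objective in (3) is jointly continuous and its feasible set is fixed, so a limit of minimizers is a minimizer. Thus $\mathbf u=\mathbf B_n(\mathbf z,\mathbf v)$, and (8) gives

$$\delta=\big\|\mathbf B_n(\mathbf z,\mathbf v)-\mathbf B_n(\mathbf z,\mathbf S(\mathbf z))\big\|\le q\delta ,$$

a contradiction. Hence $\delta=0$. $\square$

### D. Proof of Theorem 1

Lemma 2(i) and the first case of Lemma 3 prove the claims about the regularized games and the individual rounds. In particular, all centroids $\mathbf z^k$ are defined. We show that they converge by the proximal point argument of [7], [8].

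Put $\mathbf b^k\triangleq\mathbf z^k-\mathbf S(\mathbf z^k)$ and $\hat{\mathbf z}^k\triangleq\mathbf z^k-\rho_k\mathbf b^k$. By (S.2), $\|\mathbf z^{k+1}-\hat{\mathbf z}^k\|\le2\varepsilon_k$. Let $\mathbf x^\star$ be any fixed point of $\mathbf S$, which exists by Lemma 2(iii). For the pair $(\mathbf z^k,\mathbf x^\star)$, inequality (9) rearranges to $(\mathbf z^k-\mathbf x^\star)^{\mathrm T}\mathbf b^k\ge\|\mathbf b^k\|^2$. Therefore

$$\|\hat{\mathbf z}^k-\mathbf x^\star\|^2\le\|\mathbf z^k-\mathbf x^\star\|^2-\rho_k(2-\rho_k)\|\mathbf b^k\|^2.\tag{10}$$

It follows that $\|\mathbf z^k-\mathbf x^\star\|+2\sum_{j\ge k}\varepsilon_j$ is nonincreasing. Hence $\|\mathbf z^k-\mathbf x^\star\|$ converges, and $\|\hat{\mathbf z}^k-\mathbf x^\star\|$ has the same limit. Since $\rho_k(2-\rho_k)\ge R_m(2-R_M)>0$, (10) forces $\mathbf b^k\to\mathbf 0$.

The bounded sequence $\{\mathbf z^k\}$ thus has a cluster point that is fixed by $\mathbf S$. Take this point as $\mathbf x^\star$. The limit of $\|\mathbf z^k-\mathbf x^\star\|$ is then zero, so $\mathbf z^k\to\mathbf x^\star$. By the second case of Lemma 3, $\mathbf x^{(i)}\to\mathbf x^\star$, and by Lemma 2(iii), $\mathbf x^\star$ is a NE of $\mathcal G$. $\square$

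## References

[1] I. Atzeni, L. G. Ordóñez, G. Scutari, D. P. Palomar, and J. R. Fonollosa, "Noncooperative and cooperative optimization of distributed energy generation and storage in the demand-side of the smart grid," *IEEE Trans. Signal Process.*, vol. 61, no. 10, pp. 2454–2472, 2013.

[2] A.-H. Mohsenian-Rad, V. Wong, J. Jatskevich, R. Schober, and A. Leon-Garcia, "Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid," *IEEE Trans. Smart Grid*, vol. 1, no. 3, pp. 320–331, 2010.

[3] I. Atzeni, L. G. Ordóñez, G. Scutari, D. P. Palomar, and J. R. Fonollosa, "Demand-side management via distributed energy generation and storage optimization," *IEEE Trans. Smart Grid*, vol. 4, no. 2, pp. 866–876, 2013.

[4] G. Scutari, D. P. Palomar, F. Facchinei, and J.-S. Pang, "Monotone games for cognitive radio systems," in *Distributed Decision-Making and Control*. Springer, 2011.

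[5] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar, "Real and complex monotone communication games," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, pp. 4197–4231, 2014.

[6] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[7] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, no. 5, pp. 877–898, 1976.

[8] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[9] H. Chen, Y. Li, R. H. Y. Louie, and B. Vucetic, "Autonomous demand side management based on energy consumption scheduling and instantaneous load billing: An aggregative game approach," arXiv:1306.3383, 2013.

[10] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," arXiv:1702.08789, 2017.

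[11] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622, 2017.

[12] J. Lei, U. V. Shanbhag, J.-S. Pang, and S. Sen, "On synchronous, asynchronous, and randomized best-response schemes for computing equilibria in stochastic Nash games," arXiv:1704.04578, 2017.

[13] P. Latafat, T. Tatarenko, and A. Bemporad, "Correcting best responses: Decision-dependent proximal point methods for monotone games," arXiv:2612.21003, 2026.

[14] M. N. El Tarazi, "Some convergence results for asynchronous algorithms," *Numer. Math.*, vol. 39, pp. 325–340, 1982.

[15] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Arch. Rational Mech. Anal.*, vol. 24, pp. 82–90, 1967.
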